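# A short convergence proof for explicit Uzawa-type algorithms in state constrained parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the two convergence theorems of A. Lapin, E. Laitinen and S. Lapin on preconditioned Uzawa-type methods for an explicit finite difference approximation of a parabolic optimal control problem. The control, the state and its time derivative satisfy pointwise bounds. We assume that the mesh problem is feasible and that the time step satisfies a stability restriction. A change of variables makes the Schur complement used in the analysis block diagonal, so that one pair of inequalities covers both distributed and final observation. The admissible ranges of the parameters are explicit and can be chosen independently of the mesh steps and of the control cost.

**Key words:** optimal control, state constraints, saddle point problem, Uzawa method, preconditioner

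## Introduction

In the control of heating and cooling processes one often has to bound both the temperature and the rate at which it changes. Parabolic problems with bounds on the state are studied, for example, in [1], [2]. Bounds on the time derivative were included by Lapin, Laitinen and Lapin [3]. They constructed two explicitly implementable Uzawa-type methods, one for distributed and one for final observation. Their main result, Theorems 2 and 3 of [3], is the convergence of these methods for an iterative parameter in a mesh independent interval. Related parabolic problems were considered later in [4], [5]. We know of no other proof of these two theorems.

The proofs in [3] treat the two cases separately. The matrix acting on the state $y$, the control $u$ and the time increment $p$ is compared with matrices that are block diagonal in these variables. Since $y$ enters both linear constraints, the corresponding Schur complements have off-diagonal blocks. The coupling is controlled by spectral equivalence lemmas and by eigenvalues of auxiliary quadratic forms. Solvability and convergence are then deduced from general results of [6] and [7].

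In this paper we leave the algorithms unchanged and measure the error in another norm, in which $p$ is replaced by the residual of the constraint defining $p$. The off-diagonal blocks then vanish. What remains is two applications of the Cauchy inequality (Lemma 3) and the usual energy argument, which we give in full. No result of [3], [6], [7] is used, and the only theorem quoted is the Lagrange multiplier rule for linear constraints. Under the feasibility and time step conditions (3) below, we obtain both theorems with larger parameter ranges and, for final observation, with a closed formula for the admissible step. Section 4 compares the statements.

Several ingredients are known. The energy argument for the Uzawa method is classical ([8], Chapter VII); for extensions, including non-symmetric operators, see [7], [9], [10]. The convergence of the multipliers follows by the reasoning of Opial [11]. Quadratic forms containing a constraint residual are familiar from augmented Lagrangian methods [12]. The expansion of the product in the proof of Theorem 2 is the one used in [13], [14]. The identity in the proof of Theorem 3 is standard for matrices with positive definite symmetric part (cf. [15]). Our contribution is the choice of norm for these methods and the resulting common proof.

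## 1. The control problem and its mesh approximation

Let $\Omega=(0,1)^n$ and $Q_T=\Omega\times(0,T]$. The state $y$ solves $\partial y/\partial t-\Delta y=u$ in $Q_T$ with zero initial and boundary values. One minimizes

$$\frac{\gamma_1}{2}\|y-y_d\|^2_{L_2(Q_T)}+\frac{\gamma_2}{2}\|y(\cdot,T)-z_d\|^2_{L_2(\Omega)}+\frac{\alpha}{2}\|u\|^2_{L_2(Q_T)}$$

under pointwise bounds on $y$, $u$ and $\partial y/\partial t$. Here $\alpha>0$, $\gamma_1,\gamma_2\geqslant0$ and $\gamma_1+\gamma_2>0$.

We use the approximation of [3], with steps $h$ in space and $\tau=T/N_t$ in time. A mesh function is a vector $y=(y_1,\dots,y_{N_t})\in\mathbb R^N$, where $y_j$ contains the values on the $j$-th time level, and we put $y_0=0$. The mesh analogue of $-\Delta$ is a symmetric matrix $A$ with spectrum in $[\xi_0,\xi_1]$, where $\xi_0>0$ can be chosen independently of $h$. Define

$$(Ly)_j=\frac{y_j-y_{j-1}}{\tau}+Ay_{j-1},\qquad (Ry)_j=y_j-y_{j-1},\qquad L_0=\frac12(L+L^T).$$

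Let $M$ be the diagonal matrix with entries $1/\tau$ on the last time level and $0$ elsewhere, and let $E$ be the unit matrix. By $(\cdot,\cdot)$ and $\|\cdot\|$ we denote the Euclidean inner product and norm, and $\|v\|_D^2=(Dv,v)$. Inequalities between symmetric matrices refer to their quadratic forms.

The pointwise bounds take the form $y\in Y$, $u\in U$, $p=Ry\in P$, where $Y,U,P\subset\mathbb R^N$ are products of closed, possibly unbounded, intervals. For $z=(y,u,p)$ put

$$Bz=(Ly-u,\;Ry-p),\qquad K=\{z\in Y\times U\times P:\ Bz=0\}. \tag{1}$$

With the values of $z_d$ placed on the last time level, the mesh problem is

$$\min_{z\in K}I(z),\qquad I(z)=\frac{\gamma_1}{2}\|y-y_d\|^2+\frac{\gamma_2}{2}(M(y-z_d),y-z_d)+\frac\alpha2\|u\|^2. \tag{2}$$

Throughout the paper we assume that

$$K\neq\emptyset,\qquad \tau\leqslant\frac{2}{\xi_0+\xi_1}. \tag{3}$$

**Lemma 1.** *For all $y\in\mathbb R^N$ we have $\|Ry\|\leqslant2\|y\|$ and $(Ly,y)\geqslant\xi_0\|y\|^2$.*

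**Proof.** The first estimate is the triangle inequality. For the second, write $\tau L=E-G$, where $(Gy)_j=y_{j-1}-\tau Ay_{j-1}$. By (3), $|1-\tau\xi|\leqslant1-\tau\xi_0$ for $\xi\in[\xi_0,\xi_1]$. Hence $\|Gy\|\leqslant(1-\tau\xi_0)\|y\|$, and $\tau(Ly,y)\geqslant\tau\xi_0\|y\|^2$. □

## 2. The mesh saddle point problem

We use the multiplier rule for linear constraints, which needs no interior point condition.

**Proposition 1.** *([16], Theorems 23.8 and 27.4) Let $I$ be a convex differentiable function on $\mathbb R^m$, let $Z\subset\mathbb R^m$ be a convex polyhedron with indicator function $\Psi$, and let $B$ be a matrix with $m$ columns. A point $z$ minimizes $I$ on $Z\cap\operatorname{Ker}B$ if and only if $Bz=0$ and $\nabla I(z)+B^T\eta+\partial\Psi(z)\ni0$ for some $\eta$.*

Let $\psi,\varphi,\theta$ be the indicator functions of $Y,U,P$, and put

$$\Psi(z)=\psi(y)+\varphi(u)+\theta(p),\quad \Gamma=\gamma_1E+\gamma_2M,\quad g=\gamma_1y_d+\gamma_2Mz_d,\quad f=(g,0,0).$$

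Fix parameters $a\geqslant0$ and $b>0$ such that $\nu=\gamma_1+a\xi_0>0$. Both transformed systems (15) and (16) of [3] are particular cases of the following problem for $z$ and $\eta=(\lambda,\mu)$:

$$\mathcal Az+B^T\eta+\partial\Psi(z)\ni f,\quad Bz=0,\qquad 
\mathcal A=\begin{pmatrix}\Gamma+aL&-aE&0\\0&\alpha E&0\\-bR&0&bE\end{pmatrix}. \tag{4}$$

**Lemma 2.** *Problem* (2) *has a unique solution $z^*$. Problem* (4) *is solvable, and $z=z^*$ in each of its solutions.*

**Proof.** The matrix $L$ is invertible by Lemma 1, so $y=L^{-1}u$ and $p=RL^{-1}u$ on $K$. Thus (2) is the minimization of a strongly convex quadratic function of $u$ over a non-empty closed convex set, and it has a unique solution. If $Bz=0$, the terms with $a$ and $b$ cancel and $\mathcal Az-f=\nabla I(z)$. It remains to apply Proposition 1. □

Put $H=\Gamma+aL_0$, so that $H\geqslant\nu E$ by Lemma 1. The proof is based on the norm

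$$|||z|||^2=(Hy,y)+\alpha\|u\|^2+b\|Ry-p\|^2. \tag{5}$$

With this norm we associate a number and a block diagonal matrix:

$$\sigma=\left(\frac{a^2/\alpha+4b}{4\nu}\right)^{1/2},\qquad S=\operatorname{diag}\big(LH^{-1}L^T+\alpha^{-1}E,\;\; b^{-1}E\big). \tag{6}$$

**Lemma 3.** *For all $z$ and $\eta$,*

$$(\mathcal Az,z)\geqslant(1-\sigma)|||z|||^2,\qquad (Bz,\eta)\leqslant|||z|||\;\|\eta\|_S. \tag{7}$$

**Proof.** Let $w=Ry-p$, $s_1=\|y\|_H$ and $s_2=(\alpha\|u\|^2+b\|w\|^2)^{1/2}$, so that $|||z|||^2=s_1^2+s_2^2$. Substituting $p=Ry-w$ gives

$$(\mathcal Az,z)=|||z|||^2-a(u,y)-b(w,Ry).$$

By Lemma 1 and the Cauchy inequality,

$$a(u,y)+b(w,Ry)\leqslant\|y\|\,(a\|u\|+2b\|w\|)\leqslant\frac{s_1}{\sqrt\nu}\Big(\frac{a^2}{\alpha}+4b\Big)^{1/2}s_2=2\sigma s_1s_2\leqslant\sigma|||z|||^2.$$

This proves the first estimate. Next, $(Bz,\eta)=(y,L^T\lambda)-(u,\lambda)+(w,\mu)$ is the inner product of the vectors

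$$(H^{1/2}y,\ \alpha^{1/2}u,\ b^{1/2}w)\quad\text{and}\quad(H^{-1/2}L^T\lambda,\ -\alpha^{-1/2}\lambda,\ b^{-1/2}\mu).$$

Their lengths are $|||z|||$ and $\|\eta\|_S$, which proves the second estimate. □

## 3. Convergence of the iterative methods for problem (4)

For a symmetric positive definite preconditioner $D$ and a parameter $\rho>0$, the Uzawa-type method is

$$\mathcal Az^{k+1}+\partial\Psi(z^{k+1})\ni f-B^T\eta^k,\qquad D(\eta^{k+1}-\eta^k)=\rho Bz^{k+1}. \tag{8}$$

Its inclusion splits into three, which are solved in the following order:

$$\begin{aligned}
\alpha u^{k+1}+\partial\varphi(u^{k+1})&\ni\lambda^k,\\
(\Gamma+aL)y^{k+1}+\partial\psi(y^{k+1})&\ni g-L^T\lambda^k-R^T\mu^k+au^{k+1},\\
bp^{k+1}+\partial\theta(p^{k+1})&\ni bRy^{k+1}+\mu^k.
\end{aligned} \tag{9}$$

The matrix $\Gamma+aL$ is lower triangular with diagonal entries at least $\gamma_1+a/\tau>0$. So the coordinates of $z^{k+1}$ are found one after another, each by projecting an affine function of known quantities onto an interval. In particular, $z^{k+1}$ is uniquely defined and depends continuously on $\eta^k$.

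We say that the method *converges* if, for every initial guess $\eta^0$, the whole sequence $(z^k,\eta^k)$ tends to a solution of (4). By Lemma 2, $z^k$ then tends to the solution of (2).

**Theorem 1.** *Let* (3) *hold, let $\sigma<1$, and let $D\geqslant\kappa S$ with $\kappa>0$. Then method* (8) *converges for $0<\rho<2\kappa(1-\sigma)$.*

**Proof.** Take any solution $(z^*,\eta^*)$ of (4), and put $e=z^{k+1}-z^*$, $d=\eta^{k+1}-\eta^k$. Subtract the inclusions in (4) and (8) and multiply by $e$. The monotonicity of $\partial\Psi$ and the first estimate in (7) give

$$(Be,\eta^k-\eta^*)\leqslant-(\mathcal Ae,e)\leqslant-(1-\sigma)|||e|||^2.$$

Since $Dd=\rho Be$, the second estimate in (7) gives

$$\|d\|_D^2=\rho(Be,d)\leqslant\rho\kappa^{-1/2}|||e|||\;\|d\|_D,\quad\text{whence}\quad\|d\|_D^2\leqslant\rho^2\kappa^{-1}|||e|||^2.$$

Therefore, with $\delta=\rho\,(2(1-\sigma)-\rho/\kappa)>0$,

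$$\begin{aligned}\|\eta^{k+1}-\eta^*\|_D^2&=\|\eta^k-\eta^*\|_D^2+2\rho(Be,\eta^k-\eta^*)+\|d\|_D^2\\&\leqslant\|\eta^k-\eta^*\|_D^2-\delta\,|||z^{k+1}-z^*|||^2.\end{aligned} \tag{10}$$

Summation over $k$ shows that $z^k\to z^*$ and that $\{\eta^k\}$ is bounded. Let $\bar\eta$ be a limit point of this sequence. Because $z^{k+1}$ depends continuously on $\eta^k$, the pair $(z^*,\bar\eta)$ solves (4). We may thus take $\eta^*=\bar\eta$ in (10). Then $\|\eta^k-\bar\eta\|_D$ is non-increasing and tends to zero along a subsequence, so $\eta^k\to\bar\eta$. □

It remains to find $\sigma$ and $\kappa$ for the two methods of [3].

**Distributed observation.** Let $\gamma_1=1$ and $\gamma_2\geqslant0$, and take

$$a=0,\quad b=r,\quad D=\operatorname{diag}\big((L+\alpha^{-1/2}E)(L^T+\alpha^{-1/2}E),\;\; r^{-1}E\big). \tag{11}$$

For $\gamma_2=0$ this is method (32) of [3].

**Theorem 2.** *Let* (3) *hold, $\gamma_1=1$ and $\gamma_2\geqslant0$. Method* (8), (11) *converges if*

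$$0<r<1,\qquad0<\rho<2(1-\sqrt r).$$

**Proof.** Here $\sigma=\sqrt r$ and $H\geqslant E$. The first block of $D$ equals

$$LL^T+\alpha^{-1}E+2\alpha^{-1/2}L_0\geqslant LH^{-1}L^T+\alpha^{-1}E,$$

and the second blocks of $D$ and $S$ coincide. Apply Theorem 1 with $\kappa=1$. □

**Final observation.** Let $\gamma_1=0$ and $\gamma_2=1$, and take

$$a=\alpha r_1,\quad b=\alpha r_2,\quad D=\alpha^{-1}\operatorname{diag}\big(LL_0^{-1}L^T,\;\;E\big). \tag{12}$$

This is method (38) of [3]; see Remark 1.

**Theorem 3.** *Let* (3) *hold, $\gamma_1=0$, $\gamma_2=1$, and let $0<r_1<4\xi_0$, $0<r_2<r_1\xi_0-r_1^2/4$. Method* (8), (12) *converges if*

$$0<\rho<\rho_0=2\left(1-\sqrt{\frac{r_1^2+4r_2}{4r_1\xi_0}}\right)\min\left\{\frac{r_1\xi_0}{r_1+\xi_0},\ r_2\right\}. \tag{13}$$

**Proof.** Here $\sigma^2=(r_1^2+4r_2)/(4r_1\xi_0)<1$ and $H\geqslant\alpha r_1L_0$. The matrix $L_1=L-L_0$ is skew-symmetric, so by Lemma 1

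$$LL_0^{-1}L^T=L_0+L_1L_0^{-1}L_1^T\geqslant L_0\geqslant\xi_0E.$$

Consequently,

$$S\leqslant\alpha^{-1}\operatorname{diag}\big((r_1^{-1}+\xi_0^{-1})LL_0^{-1}L^T,\;\;r_2^{-1}E\big).$$

Apply Theorem 1 with $\kappa$ equal to the minimum in (13). □

**Remark 1.** Method (38) of [3] is defined there as the Uzawa method for system (16) with preconditioner (36), which is (8), (12). Its printed componentwise form has $-r_1\alpha u^{k+1}$ in place of $+r_1\alpha u^{k+1}$, and $r_2$ in place of $\alpha r_2$. Both disagree with the matrix of that system. We regard them as misprints and follow the definition.

## 4. Comparison of the conditions, examples

The proofs in [3] use the inequality $\tau\leqslant1/\xi_1$ and the fact that $0$ is an interior point of $Y\times U\times P$. These conditions imply (3).

Theorem 2 of [3] asserts convergence for $\gamma_1=1$, $\gamma_2=0$ and

$$0<r<1,\qquad 0<\rho<2(1-\sqrt r)(\sqrt{1+r}-r)^2.$$

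Since $0<\sqrt{1+r}-r<1$, it is contained in Theorem 2 above.

Theorem 3 of [3] asserts the existence of an admissible interval $(0,\rho_0)$ for each pair with

$$0<r_1<2\xi_0,\qquad0<r_2<r_1\xi_0/2-r_1^2/4. \tag{14}$$

Every such pair satisfies the assumptions of Theorem 3 above. Once the pair is fixed, the bound (13) depends only on $\xi_0$, as asserted in [3]. The bound obtained in the proof in [3] also depends on the pair, and Example 2 shows that this is unavoidable.

**Example 1.** For distributed observation with $r=1/4$, the upper bound for $\rho$ rises from about $0.753$ to $1$. For final observation with the choice $r_1=\xi_0$, $r_2=\xi_0^2/8$ suggested in [3], formula (13) gives

$$\rho_0=\big(1-\sqrt{3/8}\,\big)\min\{\xi_0,\ \xi_0^2/4\}.$$

**Example 2.** Let the time derivative be unconstrained, so that $P=\mathbb R^N$. Then every solution of (4) has $\mu=0$, and the last line of (9) gives $Ry^{k+1}-p^{k+1}=-\mu^k/b$. For method (8), (12) it follows that

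$$\mu^{k+1}=(1-\rho/r_2)\,\mu^k.$$

Hence $\rho<2r_2$ is necessary for convergence, and no single $\rho_0>0$ serves all pairs in (14).

**Remark 2.** The two-sided spectral equivalences in Lemmas 6 and 7 of [3] also explain why the preconditioners are good choices. The convergence theorems do not require them, and we have not reproved them.
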